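# Optimal Coreset Sizes for Many Ranks Simultaneously

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(k,\varepsilon)$-coreset is a weighted subset of a point set that preserves, to relative error $\varepsilon$, the sum of squared distances to every $k$-dimensional linear subspace. Existing constructions are tuned to one rank $k$, although in principal component analysis the rank is often chosen later. We show that serving every rank $k\le K$, with prescribed errors $\varepsilon_1\le\dots\le\varepsilon_K\le 1/2$, takes

$$\Theta\Big(\max_k k/\varepsilon_k^2+\sum_k\min\{k,\varepsilon_k^{-2}\}\Big)$$

points in the worst case over inputs of arbitrary dimension. For $\varepsilon_k=\varepsilon\sqrt{k/K}$, each rank alone needs $\Theta(K/\varepsilon^2)$ points, while all ranks together need $\Theta(K\varepsilon^{-2}\ln(2+K\varepsilon^2))$. Independent sampling with inverse-probability weights and success probability $0.99$ needs $\Theta(K\varepsilon^{-2}\ln^2(2K))$ points in expectation, even with the best probabilities. The optimal construction is deterministic and rests on a row-selection analogue of the matrix deviation inequality.

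## 1 Introduction

A coreset replaces a large point set by a few weighted points on which an optimization problem can be solved cheaply. It is most useful when it can be built once and reused. For principal component analysis (PCA), reuse includes trying several values of the rank.

Let the rows of $A\in\mathbb R^{n\times d}$ be the input points. We use the definition studied by Yang, Chowdhury and Drineas [1], following Feldman, Volkov and Rus [2].

**Definition 1.** Let $1\le k<d$ and let $W\in\mathbb R^{n\times n}$ be diagonal and non-negative. Then $WA$ is a *$(k,\varepsilon)$-coreset* of $A$ if every $X\in\mathbb R^{d\times(d-k)}$ with $X^TX=I$ satisfies

$$\big|\|WAX\|_F^2-\|AX\|_F^2\big|\le\varepsilon\|AX\|_F^2 .$$

Its *size* is the number of non-zero entries of $W$.

The algorithm of [1] obtains expected size $O(k\ln k/\varepsilon^2)$ by sampling rows independently. Its probabilities come from a rank-$k$ approximation and its residual, so they differ for each of the ranks $10,20,50$ in the experiments of [1]. For a single rank, the logarithm is known to be removable [3]. We ask how far the dependence on a known rank can be removed.

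**Definition 2.** A *profile* is a sequence $\boldsymbol\varepsilon$ with $0<\varepsilon_1\le\dots\le\varepsilon_K\le1/2$. For $d>K$, the matrix $WA$ is an *$\boldsymbol\varepsilon$-coreset* if it is a $(k,\varepsilon_k)$-coreset for every $k\le K$.

Monotonicity loses nothing, because a $(k,\varepsilon)$-coreset is also a $(k-1,\varepsilon)$-coreset. Indeed, Definition 1 consists of two inequalities linear in $XX^T$, and a projection of rank $d-k+1$ is a positive combination of projections of rank $d-k$.

The main example is the *balanced profile* $\varepsilon_k=\varepsilon\sqrt{k/K}$. At every rank, it asks for the error that about $K/\varepsilon^2$ rows tailored to that rank can guarantee.

### 1.1 Our Contributions

We prove three results. The first determines the optimal size for every profile. The second determines what the sampling scheme of [1] can achieve with arbitrary probabilities. The third is the row-selection theorem behind our construction. All hidden constants are absolute.

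For a profile, define

$$c=\max_{k\le K}\frac{k}{\varepsilon_k^2},\qquad c_h=h\min\{h,\varepsilon_h^{-2}\}\quad(h=1,2,4,\dots;\ h\le K).$$

Note that $c_h\le c$ and $c\ge4K$. For $2\le\kappa\le\infty$, let $\Gamma_\kappa$ be the sum of the $\lfloor\log_2\kappa\rfloor$ largest numbers $c_h$, or of all of them if there are fewer. Let $\mathcal A_\kappa$ be the class of matrices with more than $K$ columns that satisfy

$$\|A\|_F^2\le\kappa\|A-A_K\|_F^2,$$

where $A_K$ is a best rank-$K$ approximation. For $\kappa=\infty$ this inequality is dropped.

**Theorem 1.** *For every profile and every $2\le\kappa\le\infty$, the following hold.*

*(a) Every $A\in\mathcal A_\kappa$ has an $\boldsymbol\varepsilon$-coreset of size $O(c+\Gamma_\kappa)$. Given the SVD of $A$, Algorithm 1 finds one deterministically with polynomially many real arithmetic operations.*

*(b) Some $A\in\mathcal A_\kappa$ with at most two non-zero entries per row requires size $\Omega(c+\Gamma_\kappa)$. This holds even if the selected rows may receive arbitrary real weights, chosen separately for each rank.*

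In the sum $\sum_k\min\{k,\varepsilon_k^{-2}\}$, the ranks in $[h,2h)$ contribute at most $2c_h$, and those in $(h/2,h]$ contribute at least $c_h/4$. The sum is therefore $\Theta(\Gamma_\infty)$, which gives the formula in the abstract.

By *Bernoulli sampling* we mean keeping row $i$ independently with probability $p_i$ and, if it is kept, setting $W_{ii}^2=1/p_i$. The probabilities may depend arbitrarily on the input.

**Theorem 2.** *Let $0<\delta\le1/100$. In the worst case over all $A$, the least expected size at which Bernoulli sampling gives an $\boldsymbol\varepsilon$-coreset with probability at least $1-\delta$ is*

$$\Theta\Big(\sum_{k\le K}\varepsilon_k^{-2}\ln(k/\delta)\Big).$$

For the balanced profile, $c=K/\varepsilon^2$ and $c_h=\min\{h^2,c\}$. The terms with $h<\sqrt c$ sum to $O(c)$. The remaining terms equal $c$, and their number is within one of $\max\{0,\frac12\log_2(K\varepsilon^2)\}$. This gives the following comparison, with success probability $0.99$ for the random methods.

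| Summary for the balanced profile | Number of rows |
|---|---|
| Dense random projection (from [3, 4]; not a subset) | $O(K/\varepsilon^2)$ |
| Best coreset, over $\mathcal A_\kappa$ | $\Theta\big(K\varepsilon^{-2}\ln(2+\min\{K\varepsilon^2,\kappa\})\big)$ |
| Best Bernoulli sampling, over all matrices | $\Theta\big(K\varepsilon^{-2}\ln^2(2K)\big)$ |

Thus not knowing the rank costs only a constant factor when $K\le1/\varepsilon^2$, or when the top $K$ components leave a constant fraction of $\|A\|_F^2$ unexplained. If both $K\varepsilon^2$ and $\kappa$ grow, a logarithmic loss is unavoidable.

In terms of a large budget $s$, one coreset of size $s$ can have error $O(\sqrt{k/s})$ at every rank $k\le\sqrt s$. On some matrices, however, every coreset of size $s$ has error $\Omega(\sqrt{k\ln s/s})$ at some rank $k$.

**Theorem 3.** *For every real matrix $C$ with $n$ rows and all $f_1,\dots,f_q\in\mathbb R^n$, there is a non-negative diagonal $W$ with $O(\|C\|_F^2+q+1)$ non-zero entries such that*

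$$\big|\|WCx\|_2-\|Cx\|_2\big|\le\|x\|_2\quad\text{for all }x,\tag{1}$$

*and $\sum_i(W_{ii}^2-1)f_j(i)=0$ for all $j$. Given the SVD of $C$, it can be found deterministically with polynomially many real arithmetic operations.*

### 1.2 Related Work

For one rank, Cohen, Elder, Musco, Musco and Persu [3] obtain size $O(k/\varepsilon^2)$. They use the stable-rank extension [5] of the Batson–Spielman–Srivastava theorem [6]. For the balanced profile, their result gives $O(K^2/\varepsilon^2)$ rows. Mixing ridge leverage scores [7] over dyadic ranks gives $O(K\varepsilon^{-2}\ln^2(2K))$. That standard argument is the upper bound in Theorem 2, and our contribution there is the lower bound.

Dense random projections preserve rank-$k$ costs with $O((k+\ln(1/\delta))/\varepsilon^2)$ rows [3, 4]. Taking failure probability $2^{-k}/100$ at rank $k$, they serve any profile with $O(c)$ rows. Row selection matches this bound at each single rank, and Theorem 1 shows that in general it cannot do so simultaneously.

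Recent work on $\ell_p$ subspace coresets [8, 9] also fixes one rank and one accuracy. Coresets for several objectives at once have been studied in clustering [10]. We know of no earlier tight bound for rank-dependent accuracies.

Single-rank lower bounds for $\varepsilon\gtrsim k^{-1/2}$ follow from spectral sparsification [6, 11]. We include a proof for all $\varepsilon$, using a matrix of the type introduced in [12], but do not claim that step as a contribution. Our other lower bounds borrow the Rademacher argument of Srebro and Shraibman [13] and the blocking argument of Montgomery-Smith [14].

For Gaussian sketches, (1) follows from the matrix deviation inequality [15]. For row selection, [5] bounds the error in $\|Cx\|_2^2$ at a unit vector by $O(\|C\|_2+1)$. Theorem 3 improves this to $O(\|Cx\|_2+1)$ with the same order of rows. Sparsification with exact linear constraints is developed in [16, 17, 18]. Our proof uses a barrier function as in [6], and its step for deleting one row follows [19, Appendix G]. The new ingredient is a potential under which all scales share the cost of the small singular directions.

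## 2 Preliminaries

Assume $A\ne0$, and let $A=U\Sigma V^T$ be its compact SVD, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Put

$$\tau_t=\|A-A_t\|_F^2,\qquad w_i=W_{ii}^2,\qquad D=\operatorname{diag}(w)-I .$$

We call $w_i$ the weight of row $i$. A query is a rank-$k$ orthogonal projection $P=I-XX^T$. Its cost is $\operatorname{cost}(P)=\|A(I-P)\|_F^2\ge\tau_k$, and the error of the coreset on it is $\operatorname{tr}(A^TDA(I-P))$. Hence a $(k,\varepsilon)$-coreset satisfies

$$|\operatorname{tr}(A^TDA(P-P'))|\le\varepsilon\big(\operatorname{cost}(P)+\operatorname{cost}(P')\big)\tag{2}$$

for any two rank-$k$ queries.

We write $\|\cdot\|_*$ for the nuclear norm. It satisfies $|\operatorname{tr}(GH)|\le\|G\|_2\|H\|_*$ and $\|H\|_*\le\sqrt{\operatorname{rank}H}\,\|H\|_F$. For square $G$, it equals the maximum of $\operatorname{tr}(GO^T)$ over orthogonal $O$.

An $a\times a$ standard Gaussian matrix has expected spectral norm at most $2\sqrt a$ [20, Theorem 7.3.1]. Conditioning on its signs and applying Jensen's inequality gives $\mathbb E\|\Xi\|_2\le\sqrt{2\pi a}<3\sqrt a$ for a uniformly random sign matrix $\Xi$.

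**Proposition 4** (Contraction [21, Lemma 26.9]). *For independent uniform signs $\xi_i$, a bounded set $T\subset\mathbb R^m$ and a $1$-Lipschitz function $\phi$,*

$$\mathbb E\sup_{x\in T}\sum_i\xi_i\phi(x_i)\le\mathbb E\sup_{x\in T}\sum_i\xi_ix_i .$$

**Proposition 5** (Matrix Bernstein [22, Theorem 7.7.1], applied to both signs). *Let $X_i$ be independent, centered, symmetric random matrices with $\|X_i\|_2\le L$ and $\sum_i\mathbb EX_i^2\preceq G$. Put $v=\|G\|_2$. For $\eta\ge\sqrt v+L/3$,*

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_2\ge\eta\Big)\le\frac{8\operatorname{tr}G}{v}\exp\Big(\frac{-\eta^2/2}{v+L\eta/3}\Big).$$

## 3 A Structural Result for Smaller Ranks

For an integer $t\ge1$, define the ridge-type weights (compare [7])

$$\mu_{jt}=\min\{1,t\sigma_j^2/\tau_t\},\qquad B_t=U\operatorname{diag}(\sqrt{\mu_{jt}})_j,$$

with $\mu_{jt}=1$ if $\tau_t=0$. Then $\|B_t\|_2\le1$ and $\|B_t\|_F^2\le2t$. Let $Z_t$ consist of the at most $2t$ columns of $U$ with $\mu_{jt}=1$, and put $E_t=A-Z_tZ_t^TA$.

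We use the three-term decomposition of [1], tracking how each term behaves when the query rank is smaller than $t$.

**Lemma 6.** *Suppose that*

$$\|Z_t^TDZ_t\|_2\le\zeta_1,\qquad\|B_t^TDB_t\|_2\le\zeta_2,\qquad|\operatorname{tr}(E_t^TDE_t)|\le\zeta_3\tau_t .$$

*Then every query of rank $k\le t$ has relative error at most $\zeta_1+3\zeta_2\sqrt{k/t}+\zeta_3$.*

**Proof.** Write $Z=Z_t$, $E=E_t$ and $Q=I-P$. The absolute error is at most $\Delta_1+\Delta_2+2\Delta_3$, with the terms defined below. The blocks of $B_t^TDB_t$ give

$$\|E^TDE\|_2\le\zeta_2\tau_t/t,\qquad\|Z^TDE\|_2\le\zeta_2\sqrt{\tau_t/t}.$$

**Bounding $\Delta_1$.** We have

$$\Delta_1=|\operatorname{tr}(QA^TZ(Z^TDZ)Z^TAQ)|\le\zeta_1\|Z^TAQ\|_F^2\le\zeta_1\operatorname{cost}(P).$$

**Bounding $\Delta_2$.** Since $\|P\|_*=k$,

$$\Delta_2=|\operatorname{tr}(E^TDE(I-P))|\le(\zeta_3+\zeta_2k/t)\,\tau_t .$$

**Bounding $\Delta_3$.** Let $\Pi$ project onto the row space of $E$, so that $E\Pi=E$ and $\Pi A^TZ=0$. The matrix $H=\Pi QA^TZ=-\Pi PA^TZ$ has rank at most $k$, and $\|H\|_F^2\le\operatorname{cost}(P)$. Therefore

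$$\Delta_3=|\operatorname{tr}(Z^TDEQA^TZ)|=|\operatorname{tr}(Z^TDEH)|\le\zeta_2\sqrt{\tau_t/t}\,\sqrt{k\operatorname{cost}(P)}.$$

**Final step.** Add these bounds, using $\tau_t\le\tau_k\le\operatorname{cost}(P)$ and $k/t\le\sqrt{k/t}$. ∎

The terms $\zeta_1$ and $\zeta_3$ do not improve as $k$ decreases, but $O(t^2)$ linear equations make them zero. A budget of order $c$ pays for these equations up to $t\approx\sqrt c$. This is the source of the threshold in Theorem 1.

## 4 A Deterministic Algorithm for Coreset Construction

The algorithm scores each singular direction by the largest demand that any scale places on it. It then applies Theorem 3 once.

**Algorithm 1: Coreset Construction for a Profile**

**Input:** A matrix $A$ and a profile $\boldsymbol\varepsilon$.
**Output:** A non-negative diagonal matrix $W$.

1. Let $g$ be the smallest power of two with $g\ge\sqrt c$. Put $\eta_g=\frac19\sqrt{g/c}$.
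2. For each power of two $h$ with $g\le h<K$, put $\eta_{2h}=\varepsilon_h/12$. Let $\mathcal T$ consist of $g$ and these numbers $2h$.
3. Put $\gamma_j^2=\max_{t\in\mathcal T}\mu_{jt}/\eta_t^2$ and $C=U\operatorname{diag}(\gamma_j)$.
4. Return the matrix $W$ given by Theorem 3 for $C$, with the constraints $Z_g^TDZ_g=0$ and $\operatorname{tr}(E_t^TDE_t)=0$ for $t\in\mathcal T$.

**Proof of Theorem 1(a).** Theorem 3 is proved in Appendix A and gives the operation count.

**Accuracy.** For $t\in\mathcal T$, we have $B_t/\eta_t=CS$ with $S$ diagonal and $\|S\|_2\le1$. By (1), $\big|\|WB_tx\|_2-\|B_tx\|_2\big|\le\eta_t\|x\|_2$. Since $\|B_t\|_2\le1$ and $\eta_t\le1$, it follows that

$$\|Z_t^TDZ_t\|_2\le\|B_t^TDB_t\|_2\le3\eta_t .$$

For $k\le\min\{g,K\}$, Lemma 6 at scale $g$ gives error at most $9\eta_g\sqrt{k/g}=\sqrt{k/c}\le\varepsilon_k$. Every other $k\le K$ lies in $(h,2h]$ for some $h$ in step 2. Lemma 6 at scale $2h$ then gives error at most $12\eta_{2h}=\varepsilon_h\le\varepsilon_k$.

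**Size.** There are at most $4g^2+K=O(c)$ constraints, so it remains to bound $\|C\|_F^2$. Put $m_t=t/\eta_t^2$. Then $m_g=81c$. For $h$ in step 2 we have $\varepsilon_h^{-2}\le c/h\le h$, and hence $m_{2h}=288c_h$.

Call $\mathcal G\subseteq\mathcal T$ a *group* if $\tau_t\ge\tau_{t_0}/2$ for all $t\in\mathcal G$, where $t_0=\min\mathcal G$. For $t\in\mathcal G$, we have $\mu_{jt}/t\le1/t_0$ for all $j$, and $\mu_{jt}/t\le2\sigma_j^2/\tau_{t_0}$ for $j>t_0$. Summing over $j$ gives

$$\sum_j\max_{t\in\mathcal G}\frac{\mu_{jt}}{\eta_t^2}\le3\max_{t\in\mathcal G}m_t.\tag{3}$$

If $\kappa=\infty$, apply (3) to singletons to obtain $\|C\|_F^2=O(c+\Gamma_\infty)$.

Otherwise, use singleton groups for $g$ and for the at most one other scale exceeding $K$. These contribute $O(c)$. The remaining scales satisfy $\|A\|_F^2/\kappa\le\tau_t\le\|A\|_F^2$, so they split into at most $\lceil\log_2\kappa\rceil$ groups. Each group contributes $O(c_h)$ for a different $h$. Hence $\|C\|_F^2=O(c+\Gamma_\kappa)$. ∎

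## 5 Proof of the Lower Bound (Theorem 1(b))

We construct one matrix for each term of $c+\Gamma_\kappa$. The weights in this section are arbitrary reals. Each bound on the number of selected rows in a part of the matrix uses queries of a single rank, so the weights may also depend on the rank.

The *mass* of a set of rows is its squared Frobenius norm. Adding a *floor of mass $\nu$* means taking the direct sum with $\sqrt{\nu/(4K)}\,I_{4K}$. Afterwards $d>K$ and $\tau_K\ge3\nu/4$, since a rank-$K$ projection captures at most a quarter of the floor.

### 5.1 The cost of one rank

Choose $k$ with $c=k/\varepsilon_k^2$, and put $\varepsilon=\varepsilon_k$ and $m=\lceil\varepsilon^{-2}\rceil$. Take distinct coordinate vectors $e_i,e_i',f_{ij}$ for $i\le k$ and $j\le m$. Let $A$ have the rows $e_i+f_{ij}$ and a floor of mass $4km$. Then $\|A\|_F^2=6km$ and $A\in\mathcal A_2$. The right side of (2) is at most $12\varepsilon km$.

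Every coreset has more than $k$ rows, since otherwise some query contains all of them while having positive true cost. This proves the bound $\Omega(c)$ if $\varepsilon>1/48$, so assume $\varepsilon\le1/48$.

Let $w^{(i)}\in\mathbb R^m$ list the weights of the rows $e_i+f_{ij}$, and let $s_i$ be its support size. Let $J$ be the set of $i$ for which these weights sum to less than $m/2$. Compare the span of $e_1,\dots,e_k$ with the span obtained by replacing $e_i$ by $e_i'$ for $i\in J$. By (2), $|J|m/2\le12\varepsilon km$, so $|J|\le k/2$.

Next, let $v_i$ be the unit vector in the direction $\sum_j(w_j^{(i)}-1)f_{ij}$, taking $v_i=f_{i1}$ if this sum is zero. Compare the span of the vectors $e_i+v_i$ with the span of the vectors $e_i-v_i$. The two projections differ by $\sum_i(e_iv_i^T+v_ie_i^T)$, so (2) gives

$$2\sum_i\|w^{(i)}-\mathbf 1\|_2\le12\varepsilon km.$$

Since $\sqrt m\le\varepsilon m$, we obtain $\sum_i\|w^{(i)}\|_2\le7\varepsilon km$. For $i\notin J$, Cauchy–Schwarz gives $\|w^{(i)}\|_2\ge m/(2\sqrt{s_i})$. With $s=\sum_is_i$, convexity now yields

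$$(k/2)^{3/2}s^{-1/2}\le\sum_{i\notin J}s_i^{-1/2}\le14\varepsilon k.$$

Thus $s\ge c/1568$.

### 5.2 The cost of many ranks

We need a block whose omitted rows cannot be compensated by any reweighting of the others.

**Lemma 7.** *For every integer $a\ge1$ there is $\Xi\in\{\pm1\}^{a\times a}$ such that every real matrix $M$ agreeing with $\Xi$ in at least $3a^2/4$ entries has $\|M\|_*>a^{3/2}/6$.*

**Proof.** Let $\phi$ truncate its argument to $[-1,1]$. For uniformly random $\Xi$, Proposition 4 gives

$$\mathbb E\sup_{\|M\|_*\le a^{3/2}/6}\sum_{i,j}\Xi_{ij}\phi(M_{ij})\le\frac{a^{3/2}}6\,\mathbb E\|\Xi\|_2<\frac{a^2}2 .$$

Fix $\Xi$ for which the supremum is below $a^2/2$. Agreement in $3a^2/4$ entries makes the sum at least $3a^2/4-a^2/4=a^2/2$. ∎

**The matrix.** From the indices $h$ defining $\Gamma_\kappa$, discard those with $h<4$ or $\varepsilon_h>1/100$. Each of them has $c_h\le10^4h$, so together they contribute $O(K)=O(c)$. Let $h_1<\dots<h_L$ be the remaining indices. We may assume $L\ge1$.

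For each $\ell$, we build a *level* on its own columns. Put $h=h_\ell$ and $b=h/4$. Let $a$ be the largest power of two not exceeding $\min\{b,(100\varepsilon_h)^{-2}\}$. The level has $b$ left columns and $b$ right columns, divided into $b/a$ blocks with $a$ columns on each side. A block with left coordinate vectors $e_i$ and right coordinate vectors $e_j'$ contains the rows

$$\sqrt{\frac{2^{-\ell}}{2ab}}\,(e_i+\Xi_{ij}e_j'),\qquad1\le i,j\le a,$$

with $\Xi$ from Lemma 7. The level has $ab$ rows and mass $2^{-\ell}$.

Finally, add a floor of mass $2^{1-L}$. Then $\|A\|_F^2\le3/2$ and $\tau_K\ge\frac32\,2^{-L}$. Since $2^L\le\kappa$, we have $A\in\mathcal A_\kappa$.

**Testing one level.** Fix $\ell$ and an orthogonal $b\times b$ matrix $O$. Let $P_\pm$ be the identity on the earlier levels, zero on the later levels and the floor, and

$$\frac12\begin{pmatrix}I&\pm O\\ \pm O^T&I\end{pmatrix}$$

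on level $\ell$. The earlier levels have fewer than $h/2$ columns in total, so $P_+$ and $P_-$ are projections of the same rank, which is at most $h$. Each has cost at most $3\cdot2^{-\ell}$, a bound on the mass outside the earlier levels.

Let $G$ be the submatrix of $A^TDA$ indexed by the left and right columns of level $\ell$. The left side of (2) equals $2|\operatorname{tr}(GO^T)|$. Maximizing over $O$ gives

$$\|G\|_*\le3\varepsilon_h2^{-\ell}.\tag{4}$$

The matrix $G$ is block diagonal. Each block has the form $-2^{-\ell}M/(2ab)$, where $M$ agrees with $\Xi$ at the position of every omitted row.

Suppose at most $ab/8$ rows of the level are selected. Then at least half of its blocks have at most $a^2/4$ selected rows, and Lemma 7 gives

$$\|G\|_*\ge\frac b{2a}\cdot\frac{2^{-\ell}}{2ab}\cdot\frac{a^{3/2}}6=\frac{2^{-\ell}}{24\sqrt a}>4\varepsilon_h2^{-\ell}.$$

This contradicts (4). So the level contains more than $ab/8=\Omega(c_h)$ selected rows.

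**Final step.** The levels have disjoint rows, so this matrix requires $\Omega(\sum_\ell c_{h_\ell})$ rows. Since $c+\Gamma_\kappa=O(\max\{c,\sum_\ell c_{h_\ell}\})$, either this matrix or the one in Section 5.1 proves Theorem 1(b). ∎

## 6 The Limits of Bernoulli Sampling (Theorem 2)

Write $\Lambda=\sum_k\varepsilon_k^{-2}\ln(k/\delta)$.

**Upper bound.** For powers of two $t<2K$, put

$$\eta_t=\frac{\varepsilon_{\lceil t/2\rceil}}5,\qquad L_t=\frac{\eta_t^2}{15\ln(t/\delta)},\qquad p_i=\min\Big\{1,\sum_t\frac{\|(B_t)_{i*}\|_2^2}{L_t}\Big\}.$$

Fix $t$ and let $b_i^T$ be row $i$ of $B_t$. Rows with $p_i\in\{0,1\}$ cause no error. For the others, $X_i=(w_i-1)b_ib_i^T$ satisfies $\|X_i\|_2\le L_t$ and $\mathbb EX_i^2\preceq L_tb_ib_i^T$. Proposition 5 with $G=L_t\operatorname{diag}(1,\mu_{2,t},\mu_{3,t},\dots)$ gives $\|B_t^TDB_t\|_2\le\eta_t$, except with probability $24t(\delta/t)^3$.

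If $\tau_t=0$ then $E_t=0$. Otherwise, the scalars $(w_i-1)\|(E_t)_{i*}\|_2^2/\tau_t$ are bounded by $L_t$ and have total variance at most $2L_t$. So $|\operatorname{tr}(E_t^TDE_t)|\le\eta_t\tau_t$, except with probability $8(\delta/t)^3$.

These failure probabilities sum to less than $\delta$. When no failure occurs, Lemma 6 gives error at most $5\eta_t\le\varepsilon_k$ for every rank $k\le K$ in $(t/2,t]$. The expected size is at most $\sum_t2t/L_t=O(\Lambda)$. Here we charge scale $t\ge2$ to the ranks in $(t/4,t/2]$, and scale $1$ to rank $1$.

**The hard matrix.** Put $N=\lceil100\Lambda\rceil$ and $\theta=\varepsilon_1/4$. For $j=0,\dots,K$, let class $j$ consist of $N$ copies of the row $\sqrt{\theta^j/N}\,e_j\in\mathbb R^{K+1}$.

Fix sampling probabilities that succeed with probability at least $1-\delta$. Let $m_j$ be the expected number of sampled rows in class $j$. We may assume $m_j\le N/100$, since otherwise the expected size exceeds $\Lambda$. Let $S_j$ be the total weight of class $j$, divided by $N$.

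The query spanned by $e_0,\dots,e_{k-1}$ requires

$$\Big|\sum_{j\ge k}\theta^j(S_j-1)\Big|\le\frac{\varepsilon_k\theta^k}{1-\theta}.$$

Combine this with the same inequality for $k+1$, whose sum is empty if $k=K$. Success then implies

$$|S_k-1|\le\frac{\varepsilon_k+\theta}{1-\theta}\le\tfrac32\varepsilon_k\qquad(1\le k\le K).$$

Let $\rho_k=\mathbb P(|S_k-1|>\frac32\varepsilon_k)$. Independence gives $\prod_k(1-\rho_k)\ge1-\delta$. Hence $\rho_k\le\delta$ and $\sum_k\rho_k\le2\delta$. We claim that

$$m_k=\Omega\big(\varepsilon_k^{-2}\ln(1/\rho_k)\big).\tag{5}$$

**The case $\varepsilon_k>1/13$.** Rows with $p_i>1/2$ contribute at most $4m_k/N<1/4$ to $S_k$. With probability at least $4^{-m_k}$, no other row of the class is sampled. Thus $\rho_k\ge4^{-m_k}$, which gives (5).

**The case $\varepsilon_k\le1/13$.** Sample the class twice independently, obtaining $S_k$ and $S_k'$. Let $\mathcal I$ be the set of rows chosen exactly once, and put $v_i=1/(Np_i)$ for $p_i>0$. Given $\mathcal I$, the difference $S_k-S_k'$ is distributed as $\sum_{i\in \mathcal I}\xi_iv_i$ with independent uniform signs.

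We exclude three events.

- The event $|\mathcal I|>5m_k$ has probability at most $2/5$, by Markov's inequality.
- The event $\min\{S_k,S_k'\}<1/2$ has probability at most $2/100$.
- The sum of $v_i$ over rows chosen twice has mean $m_k/N$, so it exceeds $1/4$ with probability at most $4/100$.

Hence, with probability at least $1/2$, we have $|\mathcal I|\le5m_k$ and $\sum_{i\in \mathcal I}v_i\ge1/2$.

Fix such a set $\mathcal I$ and put $b=\lfloor(13\varepsilon_k)^{-2}\rfloor$. Split $\mathcal I$ into at most $5m_k/b+1$ parts of size at most $b$. A signed sum has fourth moment at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, each part $J$ therefore satisfies

$$\sum_{i\in J}\xi_iv_i\ge\frac12\Big(\sum_{i\in J}v_i^2\Big)^{1/2}\ge\frac1{2\sqrt b}\sum_{i\in J}v_i$$

with probability at least $3/32$.

If all parts do so, then $S_k-S_k'\ge1/(4\sqrt b)>3\varepsilon_k$. Counting both signs gives $2\rho_k\ge(3/32)^{5m_k/b+1}$, and so

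$$\ln(1/\rho_k)\le\ln(64/3)+12m_k/b.$$

Since $\rho_k\le1/100$, the first term on the right is at most $\frac34\ln(1/\rho_k)$. This proves (5).

**Final step.** The $j$-th largest $\rho_k$ is at most $2\delta/j$, and $\varepsilon_k^{-2}$ is non-increasing in $k$. By (5) and the rearrangement inequality,

$$\sum_km_k=\Omega\Big(\sum_k\varepsilon_k^{-2}\ln\frac k{2\delta}\Big)=\Omega(\Lambda).\qquad∎$$

## 7 Conclusion

We determined, up to absolute constants, the worst-case size of a coreset for every accuracy profile, both for arbitrary row selection and for Bernoulli sampling with failure probability at most $1/100$. For a single rank and success probability $0.99$, no choice of probabilities improves the order of the bound in [1]. For the balanced profile, deterministic selection does better than sampling, but it must still lose a factor of order $\ln(2+\min\{K\varepsilon^2,\kappa\})$ relative to a known rank. We have not optimized constants or running time, and we do not know whether the optimal size can be attained in nearly linear time.

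## Appendix A Simultaneous Matrix Multiplication

We first approximate several matrix products with one set of weights. In the size bound, the left factors are summed, while each row pays only for its largest right factor.

**Lemma 8.** *Let $(X_p,Y_p)$ be finitely many pairs of matrices with $n$ rows, with rows $x_{ip}^T$ and $y_{ip}^T$, and let $0<\eta_p\le1$. Call $w\ge0$ accurate if $\|X_p^TDY_p\|_2\le\eta_p$ for all $p$. Assume that every accurate $w$ satisfies*

$$\|WX_p\|_2^2\le2,\qquad\|WY_p\|_2^2\le2\qquad\text{for all }p.\tag{6}$$

*Put*

$$\pi_i=\sum_p\frac{\|x_{ip}\|_2^2}{\eta_p^2}+\max_p\frac{\|y_{ip}\|_2^2}{\eta_p^2},\qquad M=\sum_i\pi_i,$$

*and suppose $M>0$. Given $q$ homogeneous linear equations in $w-\mathbf 1$, one can deterministically find an accurate solution with at most $s_0=\lceil2^{14}M\rceil+4q+8$ non-zero entries, using polynomially many arithmetic operations.*

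**Proof.** Regard $x_{ip}$ and $y_{ip}$ as vectors in the first and second summands of a direct sum, and put

$$H_p=\eta_p^{-1}\sum_i(w_i-1)(x_{ip}y_{ip}^T+y_{ip}x_{ip}^T).$$

The spectrum of $H_p$ is symmetric about zero, and $\|H_p\|_2=\|X_p^TDY_p\|_2/\eta_p$. For $u>\max_p\|H_p\|_2$, define $R_p=(uI-H_p)^{-1}$ and

$$\Phi=\frac Mu+\sum_p\eta_p^{-2}\operatorname{tr}\Big(R_p-\frac Iu\Big),\qquad\Psi=-\frac{\partial\Phi}{\partial u}=\frac M{u^2}+\sum_p\eta_p^{-2}\operatorname{tr}\Big(R_p^2-\frac I{u^2}\Big).$$

In the expansion $R_p=\sum_{j\ge0}H_p^j/u^{j+1}$, odd powers have zero diagonal blocks and even powers are positive semidefinite. So both diagonal blocks of $R_p-I/u$ are positive semidefinite. The same holds for $R_p^2-I/u^2$. The expansion also shows that $\Phi$ is decreasing and convex in $u$.

Starting from $w=\mathbf 1$ and $u=1/2$, we maintain the $q$ equations and

$$w\ge0,\qquad\sum_iw_i\pi_i=M,\qquad\max_p\|H_p\|_2<u\le1,\qquad\Phi\le2M.\tag{7}$$

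In particular $w$ stays accurate, so (6) applies throughout. While the support size $s$ exceeds $s_0$, the following step reduces it.

**Moving the barrier.** Increase $u$ by $2^{13}M/s^2$. Each value $s>s_0$ occurs at most once, so the total increase is at most $2^{13}M/s_0\le1/2$. Evaluate $R_p$ and $\Psi$ at the new $u$. By convexity, $\Phi$ has fallen by at least $2^{13}M\Psi/s^2$.

**Finding light rows.** Define

$$\beta_i=w_i\Big(\frac{\pi_i}u+\sum_p\eta_p^{-2}\big[x_{ip}^T(R_p-I/u)x_{ip}+y_{ip}^T(R_p-I/u)y_{ip}\big]\Big).$$

Define $\alpha_i$ in the same way, with $R_p^2$ and $u^2$ in place of $R_p$ and $u$. All summands are non-negative. By (6) and (7),

$$\sum_i\beta_i\le2\Phi\le4M,\qquad\sum_i\alpha_i\le2\Psi.$$

Let $\mathcal I$ be the set of indices in the support with $\alpha_i\le8\Psi/s$ and $\beta_i\le16M/s$. Then $|\mathcal I|\ge s/2$. The definition of $\pi_i$ also gives

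$$w_i\sum_p\eta_p^{-2}x_{ip}^TR_px_{ip}\le\beta_i,\qquad w_i\max_p\eta_p^{-2}y_{ip}^TR_py_{ip}\le\beta_i,\tag{8}$$

and the same inequalities with $R_p^2$ and $\alpha_i$.

**Choosing a direction.** For $z\in\mathbb R^{\mathcal I}$, put

$$N_p(z)=\eta_p^{-1}\sum_{i\in\mathcal I}z_iw_i\,R_p^{1/2}(x_{ip}y_{ip}^T+y_{ip}x_{ip}^T)R_p^{1/2},$$

and consider the positive semidefinite quadratic forms

$$Q_1(z)=\sum_p\eta_p^{-2}\operatorname{tr}(R_pN_p(z)^2),\qquad Q_2(z)=\sum_p\|N_p(z)\|_F^2 .$$

Suppressing subscripts and using (8), we find for $i\in\mathcal I$ that

$$Q_1(e_i)\le2w_i^2\sum_p\eta_p^{-4}\big[(x^TR^2x)(y^TRy)+(x^TRx)(y^TR^2y)\big]\le4\alpha_i\beta_i,$$

$$Q_2(e_i)\le4w_i^2\sum_p\eta_p^{-2}(x^TRx)(y^TRy)\le4\beta_i^2 .$$

Thus $Q=Q_1/(2^9M\Psi)+Q_2/(2^{10}M^2)$ satisfies $Q(e_i)\le2/s^2$.

We will replace $w_i$ by $w_i(1+z_i)$ for $i\in\mathcal I$. Require this update to preserve the $q$ equations and $\sum_iw_i\pi_i$. Require also that $\sum_p\eta_p^{-2}\operatorname{tr}(R_pN_p(z))=0$. These conditions define a subspace of dimension at least $|\mathcal I|-q-2\ge|\mathcal I|/2$. Its orthogonal projection $\Pi$ satisfies

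$$\sum_iQ(\Pi e_i)\le\sum_iQ(e_i)\le\frac{2|\mathcal I|}{s^2},\qquad\sum_i\|\Pi e_i\|_\infty^2\ge\sum_i\Pi_{ii}^2\ge\frac{|\mathcal I|}4 .$$

Hence some non-zero column of $\Pi$ can be rescaled to a vector $z$ with $\|z\|_\infty=1$, one entry equal to $-1$, and $Q(z)\le8/s^2$.

**Deleting a row.** The update keeps all weights non-negative and makes one more weight zero. Since $Q_2(z)\le2^{13}M^2/s^2\le1/4$, each $N_p=N_p(z)$ has spectral norm at most $1/2$. The matrix $uI-H_p$ becomes $R_p^{-1/2}(I-N_p)R_p^{-1/2}$, which is positive definite. By symmetry of the spectrum, $\|H_p\|_2<u$ still holds.

Finally, $(I-N_p)^{-1}\preceq I+N_p+2N_p^2$, and the linear contribution to $\Phi$ vanishes by the choice of $z$. So $\Phi$ rises by at most $2Q_1(z)\le2^{13}M\Psi/s^2$, which is no more than its earlier fall. This preserves (7). There are at most $n$ steps, each using polynomially many operations. ∎

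**Proof of Theorem 3.** If $\|C\|_F^2\ge n$, take $W=I$. If $C=0$, replace it by any matrix of Frobenius norm one, since (1) is then trivial for the original matrix. Let $C=U\Sigma V^T$ now denote the compact SVD of $C$. For $a=1,2,4,\dots$, put

$$C_a=U\operatorname{diag}(\min\{\sigma_j,a\}),$$

and let $U_a$ consist of the columns of $U$ with $\sigma_j>a$.

Put $\eta=1/12$. We apply Lemma 8 to the pair $(C_1,C_1)$ with tolerance $\eta$, and to the pairs $(U_a,C_a/a)$ with tolerances $\eta/a$, for $a<\sigma_1$.

**Checking (6).** An accurate $w$ has $\|U_a^TDC_a\|_2\le\eta$. Since $aU_a$ is a column submatrix of $C_a$, it also has $\|U_a^TDU_a\|_2\le\eta/a$. Write $C_{2a}=C_a+U_aS$ with $\|S\|_2\le a$. Expanding gives

$$\|C_{2a}^TDC_{2a}\|_2\le\|C_a^TDC_a\|_2+3\eta a.$$

This also holds for $a\ge\sigma_1$, where $C_{2a}=C_a$. By induction,

$$\|C_a^TDC_a\|_2\le3\eta a=a/4\qquad(a=1,2,4,\dots).\tag{9}$$

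Therefore $\|WC_a\|_2^2\le2a^2$, and so $\|WU_a\|_2^2\le2$. This proves (6).

**Bounding $M$.** Each row of $C_a$ has norm at most that of the corresponding row of $C$. Moreover,

$$\sum_aa^2\|U_a\|_F^2=\sum_j\sum_{a<\sigma_j}a^2\le\tfrac43\|C\|_F^2 .$$

Hence $M\le144\,(1+\frac43+1)\|C\|_F^2=480\|C\|_F^2$, which gives the stated size.

**Final step.** Let $x$ be a unit vector, and let $a$ be the smallest power of two with $a\ge\max\{1,\|Cx\|_2\}$. Put $y_j=(V^Tx)_j\max\{1,\sigma_j/a\}$. Then $Cx=C_ay$ and $\|y\|_2^2\le1+\|Cx\|_2^2/a^2\le2$. By (9),

$$\big|\|WCx\|_2^2-\|Cx\|_2^2\big|\le a/2\le\max\{1,\|Cx\|_2\}.$$

If $\|Cx\|_2\ge1$, divide by $\|WCx\|_2+\|Cx\|_2$. Otherwise use $|r-r'|^2\le|r^2-r'^2|$ for $r,r'\ge0$. In both cases (1) follows. ∎
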